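\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\bzero{\mathbf{0}}
\newcommand\bone{\mathbf{1}}
\newcommand\ba{\mathbf{a}}
\newcommand\bd{\mathbf{d}}
\newcommand\bef{\mathbf{f}}
\newcommand\bh{\mathbf{h}}
\newcommand\bn{\mathbf{n}}
\newcommand\bx{\mathbf{x}}
\newcommand\bA{\mathbf{A}}
\newcommand\bsigma{\boldsymbol{\sigma}}
\newcommand\mcC{\mathcal{C}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcP{\mathcal{P}}
\newcommand\bmcP{\bar{\mathcal{P}}}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\begin{document}
\title{On the Exactness of the Water Flow Relaxation: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

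\begin{abstract}
Operators of water distribution systems need flow solvers that work without a good initial guess. Singh and Kekatos relaxed the water flow (WF) equations to a mixed-integer quadratically-constrained quadratic program (MI-QCQP), and stated that a minimizer solves these equations whenever the cycles of the network share no edges. This work proves their result through a single inequality. The cost is bounded below by a linear function, to which the signs of the flow errors are added as multipliers. This cancels every edge whose flow has decreased, so flow reversals need no analysis. Under the original hypotheses, the WF solution is always a minimizer. It is the only minimizer if and only if water circulates around no cycle. This exception is missing from the original statement, and it occurs on a three-node network. One explicit linear term in the cost removes it.
\end{abstract}

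\section{Introduction}\label{sec:intro}
Planning and operating a water distribution system (WDS) requires computing its flows and pressures under many demand scenarios. Each computation is an instance of the \emph{water flow (WF) problem}, which couples linear conservation of mass with nonlinear laws for pipes and pumps. Newton-type solvers are fast, but they depend on their starting point. Optimization-based solvers avoid this dependence. Without pumps, the WF solution minimizes a convex energy function~\cite{Collins}. Convex relaxations of the edge laws have been used in pump scheduling~\cite{Taylor} and, with binary flow directions, in gas network planning~\cite{Borraz}.

Singh and Kekatos~\cite{SK} equipped such a relaxation with a cost on pressure differences, and obtained a mixed-integer quadratically-constrained quadratic program (MI-QCQP). Their main guarantee~\cite[Th.~2]{SK} asserts that if no edge lies on more than one cycle and the WF problem is feasible, then a minimizer of the MI-QCQP solves the WF problem. Pumps may lie anywhere. Companion results for gas networks appear in~\cite{SKacc} and~\cite{SKgas}.

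Two issues motivate a second look. First, the proof in~\cite{SK} is involved, mostly because it tracks the pipes whose flow reverses between the true and the relaxed solution. Second, the words ``a minimizer'' can mean \emph{some} or \emph{every} minimizer. The proof in~\cite{SK} argues for the second meaning, under which the claim is false without a further condition.

The contribution of this work is a short proof that settles both meanings. Sections~\ref{sec:model} and~\ref{sec:unique} review the model and the uniqueness of its solution. Section~\ref{sec:relax} then establishes the following under the hypotheses of~\cite[Th.~2]{SK}:
\begin{enumerate}
\item The WF solution is always a minimizer of the MI-QCQP.
\item Every minimizer solves the WF problem if and only if water circulates around no cycle.
\item Once a known linear function of the pump flows is subtracted from the cost, every minimizer solves the WF problem, with no exception.
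\end{enumerate}
All three claims come from inequality~\eqref{eq:key}, and no outside result is invoked.

As for notation, vectors and matrices are set in boldface, and sets in calligraphic type. The all-zero and all-one vectors are $\bzero$ and $\bone$. Vector inequalities and the function $\sign(\cdot)$ act entrywise, with $\sign(0)=0$.

\section{Water Distribution System Modeling}\label{sec:model}
We use the model of~\cite{SK}. Let $\mcG=(\mcN,\mcP)$ be a connected directed graph whose edges are running pumps, collected in $\mcP_a$, and lossy pipes, collected in $\bmcP_a$. Idle pumps are contracted or treated as pipes. A pump points from its inlet to its outlet, while the direction of a pipe is arbitrary. Vectors $\bd$, $\bh$, and $\bef$ hold the nodal injections, nodal pressures, and edge flows.

The incidence matrix $\bA$ has one row $\ba_p^\top$ per edge $p=(m,n)$, defined by $\ba_p^\top\bh=h_m-h_n$. Mass conservation and the edge laws read
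\begin{align}
\bA^\top\bef&=\bd\label{eq:mass}\\
\ba_p^\top\bh&=\phi_p(f_p),\quad p\in\mcP\label{eq:law}
\end{align}
where the pressure drop $\phi_p$ is
\begin{equation*}
\phi_p(f):=\begin{cases}
c_pf|f|, & p\in\bmcP_a\\
-(\lambda_pf^2+\bar\mu_pf+\bar\nu_p), & p\in\mcP_a
\end{cases}
\end{equation*}
with $c_p>0$, $\lambda_p<0$, and $\bar\mu_p\geq0$. Pumps operate within limits
\begin{equation}\label{eq:range}
\underline f_p\leq f_p\leq\bar f_p,\quad p\in\mcP_a.
\end{equation}
As in~\cite{SK}, their parameters satisfy
\begin{equation*}
\kappa_p:=-(2\lambda_p\underline f_p+\bar\mu_p)>0.
\end{equation*}
This forces $\underline f_p>0$, and gives $\phi_p'(f)\geq\kappa_p$ for all $f\geq\underline f_p$. Hence $\phi_p$ is strictly increasing on $\mathbb{R}$ for a pipe, and on $[\underline f_p,\infty)$ for a pump.

Cycles are simple and ignore edge directions. After choosing a direction of travel around cycle $\mcC$, its indicator vector $\bn_\mcC$ has entry $+1$ on edges crossed forward, $-1$ on edges crossed backward, and $0$ elsewhere. It satisfies $\bA^\top\bn_\mcC=\bzero$.

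\section{Uniqueness of the Water Flow Solution}\label{sec:unique}
Given $\bd$ and the pressure $h_r$ at a reference node $r$, the WF problem is
\begin{equation}\label{eq:W1}
\mathrm{find}~~\{\bef,\bh\}\quad\mathrm{s.to}~~\eqref{eq:mass},\eqref{eq:law},\eqref{eq:range}.\tag{W1}
\end{equation}
The next claim covers both uniqueness results of~\cite{SK}, namely Theorem~1 and Proposition~1 there. Its proof is the classical argument for monotone networks~\cite{Duffin}; see also~\cite{Strotherm} for water networks.

\begin{theorem}\label{th:unique}
Fix the pressures on a nonempty set of nodes and the injections on the remaining ones. Then \eqref{eq:mass}--\eqref{eq:range} have at most one solution.
\end{theorem}

\begin{IEEEproof}
Two solutions $(\bd,\bef,\bh)$ and $(\tilde\bd,\tilde\bef,\tilde\bh)$ share either the injection or the pressure at each node. Therefore,
\begin{align*}
0&=(\tilde\bd-\bd)^\top(\tilde\bh-\bh)=(\tilde\bef-\bef)^\top\bA(\tilde\bh-\bh)\\
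&=\sum_{p\in\mcP}(\tilde f_p-f_p)\big(\phi_p(\tilde f_p)-\phi_p(f_p)\big).
\end{align*}
Each term is positive unless $\tilde f_p=f_p$. Thus $\tilde\bef=\bef$, and so $\tilde\bd=\bd$ and $\bA\tilde\bh=\bA\bh$. Since $\mcG$ is connected and one pressure is fixed, $\tilde\bh=\bh$.
\end{IEEEproof}

When \eqref{eq:W1} is feasible, its solution is denoted by $(\bef^*,\bh^*)$.

\section{MI-QCQP Water Flow Solver}\label{sec:relax}
This section recalls the relaxation of~\cite{SK}, determines when it is exact, and relates the proof to earlier ones.

\subsection{Problem Reformulation}
Each pipe $p\in\bmcP_a$ receives a direction variable $x_p\in\{0,1\}$, and its law is relaxed to
\begin{subequations}\label{eq:pipe}
\begin{align}
-M(1-x_p)&\leq f_p\leq Mx_p\label{eq:pipe:a}\\
-M(1-x_p)&\leq\ba_p^\top\bh-c_pf_p^2\label{eq:pipe:b}\\
\ba_p^\top\bh+c_pf_p^2&\leq Mx_p.\label{eq:pipe:c}
\end{align}
\end{subequations}
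The law of each pump $p\in\mcP_a$ is relaxed to
\begin{equation}\label{eq:pump}
\ba_p^\top\bh\geq\phi_p(f_p).
\end{equation}
A pipe with $x_p=1$ has $f_p\geq0$ and satisfies \eqref{eq:pump} as well. As usual, $M$ is large enough for \eqref{eq:pipe} to admit the WF solution, that is $M\geq\max\{|f_p^*|,2c_p(f_p^*)^2\}$ for all pipes. With $h_r$ still fixed, the MI-QCQP of~\cite{SK} is
\begin{align}
\min_{\bef,\bh,\bx}~~&s(\bh):=\sum_{p\in\bmcP_a}|\ba_p^\top\bh|+\sum_{p\in\mcP_a}\ba_p^\top\bh\label{eq:W2}\tag{W2}\\
\mathrm{s.to}~~&\eqref{eq:mass},\eqref{eq:pipe},\eqref{eq:pump}.\notag
\end{align}
We also consider the variant
\begin{align}
\min_{\bef,\bh,\bx}~~&\hat s(\bef,\bh):=s(\bh)-\sum_{p\in\mcP_a}\kappa_pf_p\label{eq:W3}\tag{W3}\\
\mathrm{s.to}~~&\eqref{eq:mass},\eqref{eq:pipe},\eqref{eq:pump}.\notag
\end{align}
Minimizers are identified by their $(\bef,\bh)$ part. Reversing a pipe replaces $(\ba_p,f_p,x_p)$ by $(-\ba_p,-f_p,1-x_p)$, which swaps \eqref{eq:pipe:b} with \eqref{eq:pipe:c} and leaves all three problems unchanged.

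The network topology enters only through the following fact.

\begin{lemma}\label{le:sign}
Suppose no edge lies on more than one cycle. If $\bA^\top\bn=\bzero$, then $\bn=\sum_\mcC\alpha_\mcC\bn_\mcC$ for some scalars $\alpha_\mcC$, and $\bA^\top\sign(\bn)=\bzero$.
\end{lemma}

\begin{IEEEproof}
No node meets exactly one edge of the support of $\bn$, so a nonempty support contains a cycle $\mcC$. Subtracting a multiple of $\bn_\mcC$ shrinks the support, and the decomposition follows by induction. As the cycles share no edges, $\sign(\bn)=\sum_\mcC\sign(\alpha_\mcC)\bn_\mcC$, which $\bA^\top$ maps to $\bzero$.
\end{IEEEproof}

\subsection{Exactness of the Relaxation}
\begin{definition}\label{def:circ}
Water \emph{circulates} around a cycle if, under $\bef^*$, all its edges carry nonzero flows in the same direction of travel.
\end{definition}

Such a cycle must contain a pump, because pressure cannot drop strictly all the way around it.

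\begin{theorem}\label{th:exact}
Suppose no edge lies on more than one cycle, and \eqref{eq:W1} has solution $(\bef^*,\bh^*)$. Then:
\begin{enumerate}
\item $(\bef^*,\bh^*)$ is a minimizer of \eqref{eq:W2};
\item it is the only minimizer of \eqref{eq:W2} if and only if water circulates around no cycle; and
\item it is always the only minimizer of \eqref{eq:W3}.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:exact} is proved in the appendix. The idea is to direct the edges along $\bef^*$, so that $s(\bh)\geq\bone^\top\bA\bh$ with equality at $\bh^*$. By Lemma~\ref{le:sign}, the weights $\bone$ can be replaced by $\bone+\sign(\bef-\bef^*)$ without changing this bound. The new weights vanish on edges whose flow has decreased. On all other edges, the pressure drop is at least its true value.

Claim \emph{i)} is \cite[Th.~2]{SK} read as ``some minimizer.'' Claim \emph{ii)} gives the exact range of validity of the reading ``every minimizer,'' which does fail in general. Take a triangle with a pump $(1,2)$ of gain $9-f^2$ and limits $[1,3]$, and pipes $(2,3)$ and $(3,1)$ with $c_p=1$. For $\bd=[1,0,-1]^\top$ and $h_1=10$, the WF solution is
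\[
\bef^*=[2,2,1]^\top,\qquad\bh^*=[10,15,11]^\top.
\]
The cost $s(\bh)=|h_2-h_3|+|h_3-h_1|-(h_2-h_1)$ is nonnegative and vanishes at $\bh^*$. Now pair $\bh^*$ with the flow $[\frac32,\frac32,\frac12]^\top$. This point satisfies \eqref{eq:mass} and \eqref{eq:range}. It also satisfies the relaxed edge laws, since $5<\frac{27}{4}$, $4>\frac94$, and $1>\frac14$. It therefore minimizes \eqref{eq:W2}, although it violates \eqref{eq:law} on all three edges.

\begin{remark}
Following~\cite{SK}, problem \eqref{eq:W2} does not list the limits \eqref{eq:range}. Appending them to \eqref{eq:W2} and \eqref{eq:W3} shrinks the feasible set but keeps $(\bef^*,\bh^*)$. Claims \emph{i)} and \emph{iii)} and the ``if'' part of \emph{ii)} thus remain valid. The ``only if'' part remains valid provided no pump on the circulating cycle operates at its lower limit.
\end{remark}

\subsection{Comparison to Prior Work and Extensions}
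The only earlier proof of \cite[Th.~2]{SK} known to us is the one in that paper. We keep three of its ingredients: directing edges along the true flows, decomposing the flow error into cycles, and comparing pressure drops where the flow has increased. That proof then splits the cost into three sums and bounds each one. The sum over edges with decreased flow is the hard one. It takes a flow-dependent incidence matrix, a sign matrix recording reversals, a second family of cycle indicators, and a chain of five relations. All of these disappear here, because those edges have weight zero. The exception in claim \emph{ii)} is missed in~\cite{SK} where the sum over the edges of a cycle with increased flow is said to grow strictly. That sum is empty when a circulating flow is reduced.

The gas counterpart \cite[Th.~2]{SKacc} excludes compressors from cycles. Its proof builds a cheaper feasible point by repairing one cycle and propagating the new pressures through the network. It already observes that the cost of a cycle equals twice the drop accumulated in one direction, which is the origin of the factor $2$ in \eqref{eq:key}. The later result \cite[Th.~3]{SKgas} assumes that gas does not circulate, omits cycles with compressors from the cost, and corrects their flows afterwards by bisection. The condition of Definition~\ref{def:circ} thus appears in~\cite{SKgas} as a hypothesis for a different relaxation. Lemma~\ref{le:sign} is elementary, and the same property of edge-disjoint cycles is used for general odd functions in~\cite{Cactus}. To our knowledge, what is new is the use of the sign vector as a multiplier, the necessity in claim \emph{ii)}, and problem \eqref{eq:W3}.

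Two extensions are immediate. First, the proof does not use the exponent of the pipe law. Theorem~\ref{th:exact} thus holds with $f_p^2$ replaced by $|f_p|^\rho$ on pipes for any $\rho>1$, which includes the Hazen--Williams law. The relaxed constraints remain convex for fixed $\bx$. Second, the hybrid solver of~\cite[Sec.~VI]{SK} calls \eqref{eq:W2} on each cycle that carries a pump. Calling \eqref{eq:W3} instead makes that step exact under circulation too.

\section{Conclusions}
In networks whose cycles share no edges, the sign pattern of the flow error certifies that the WF solution minimizes the relaxation of Singh and Kekatos. The equality case of the same bound identifies circulation as the only source of other minimizers, and a linear term in the pump flows eliminates them. When cycles overlap, Lemma~\ref{le:sign} fails and the relaxation can be inexact, as shown in~\cite[Fig.~2]{SK}.

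\appendix
\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Let $(\bef,\bh,\bx)$ be feasible for \eqref{eq:W2}. Direct the pipes so that $\bef^*\geq\bzero$, and so that $x_p=1$ on pipes with $f_p^*=0$. Pumps keep their directions, as they already have $f_p^*>0$.

A pipe with $f_p\geq f_p^*$ has $x_p=1$, by this choice if $f_p^*=0$ and by \eqref{eq:pipe:a} otherwise. It therefore satisfies \eqref{eq:pump}, as do all pumps. Hence, on every edge with $f_p\geq f_p^*$,
\begin{equation}\label{eq:mono}
\ba_p^\top(\bh-\bh^*)\geq\phi_p(f_p)-\phi_p(f_p^*)\geq0
\end{equation}
and the last inequality is strict if $f_p>f_p^*$.

\emph{Claim i).} We have $s(\bh)\geq\bone^\top\bA\bh$, while $\bef^*\geq\bzero$ gives $s(\bh^*)=\bone^\top\bA\bh^*$. Set $\bsigma:=\sign(\bef-\bef^*)$. Both flows satisfy \eqref{eq:mass}, so Lemma~\ref{le:sign} yields $\bsigma^\top\bA=\bzero^\top$. Consequently,
\begin{align}
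&s(\bh)-s(\bh^*)\geq(\bone+\bsigma)^\top\bA(\bh-\bh^*)\label{eq:key}\\
&\quad=\sum_{p:\,f_p=f_p^*}\ba_p^\top(\bh-\bh^*)+2\sum_{p:\,f_p>f_p^*}\ba_p^\top(\bh-\bh^*).\notag
\end{align}
Every term is nonnegative by \eqref{eq:mono}, which proves \emph{i)}.

\emph{Claim ii).} Suppose $(\bef,\bh)\neq(\bef^*,\bh^*)$ is also a minimizer. Then all terms in \eqref{eq:key} vanish, so the second sum is empty and $\bef\leq\bef^*$. If $\bef=\bef^*$, the first sum would give $\bA\bh=\bA\bh^*$, and thus $\bh=\bh^*$. Hence $\bef\neq\bef^*$, and by Lemma~\ref{le:sign} the vector $\bef-\bef^*$ equals a nonzero multiple of $\bn_\mcC$ on some cycle $\mcC$. As $\bef\leq\bef^*$, all edges of $\mcC$ point the same way around it and have $f_p<f_p^*$. None has $f_p^*=0$, since such a pipe has $x_p=1$ and so $f_p\geq0$. Thus water circulates around $\mcC$.

Conversely, let water circulate around $\mcC$, traversed along the flow. Keep $\bh^*$ and lower the flows to $\bef^*-\epsilon\bn_\mcC$. This preserves \eqref{eq:mass} and the cost. Since $f_p^*>0$ and $\phi_p'(f_p^*)>0$ on $\mcC$, a small $\epsilon>0$ only adds slack to the relaxed laws there. The new point is a second minimizer, and it violates \eqref{eq:law}.

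\emph{Claim iii).} Keep only the pumps of the second sum in \eqref{eq:key}. Then \eqref{eq:mono} and $\phi_p'\geq\kappa_p$ give
\[
s(\bh)-s(\bh^*)\geq2\sum_{p\in\mcP_a}\kappa_p\max\{f_p-f_p^*,0\}.
\]
Since $2\max\{t,0\}-t=|t|$, it follows that
\[
\hat s(\bef,\bh)-\hat s(\bef^*,\bh^*)\geq\sum_{p\in\mcP_a}\kappa_p|f_p-f_p^*|.
\]
So $(\bef^*,\bh^*)$ minimizes \eqref{eq:W3}. Any minimizer of \eqref{eq:W3} has the true pump flows, hence has $s(\bh)=s(\bh^*)$, and so minimizes \eqref{eq:W2}. By the proof of \emph{ii)}, a minimizer of \eqref{eq:W2} other than $(\bef^*,\bh^*)$ has $f_p<f_p^*$ all along a circulating cycle, and that cycle contains a pump. The minimizer of \eqref{eq:W3} is therefore unique.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{Collins}
M.~Collins, L.~Cooper, R.~Helgason, J.~Kennington, and L.~LeBlanc, ``Solving the pipe network analysis problem using optimization techniques,'' \emph{Management Science}, vol.~24, no.~7, 1978.

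\bibitem{Taylor}
D.~Fooladivanda and J.~A. Taylor, ``Energy-optimal pump scheduling and water flow,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.

\bibitem{Borraz}
C.~Borraz-S\'anchez, R.~Bent, S.~Backhaus, H.~Hijazi, and P.~Van~Hentenryck, ``Convex relaxations for gas expansion planning,'' \emph{INFORMS J. Comput.}, 2016, arXiv:1506.07214.

\bibitem{SK}
M.~K. Singh and V.~Kekatos, ``On the flow problem in water distribution networks: Uniqueness and solvers,'' \emph{IEEE Trans. Control Netw. Syst.}, 2021, arXiv:1901.03676.

\bibitem{SKacc}
M.~K. Singh and V.~Kekatos, ``Natural gas flow equations: Uniqueness and an MI-SOCP solver,'' in \emph{Proc. American Control Conf.}, 2019, arXiv:1809.09025.

\bibitem{SKgas}
M.~K. Singh and V.~Kekatos, ``Natural gas flow solvers using convex relaxation,'' \emph{IEEE Trans. Control Netw. Syst.}, 2020, arXiv:1906.01711.

\bibitem{Duffin}
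R.~J. Duffin, ``Nonlinear networks. IIa,'' \emph{Bull. Amer. Math. Soc.}, vol.~53, pp.~963--971, 1947.

\bibitem{Strotherm}
J.~Strotherm, J.~Rolfes, and B.~Hammer, ``Existence and uniqueness of physically correct hydraulic states in water distribution systems,'' 2025, arXiv:2506.17270.

\bibitem{Cactus}
S.~Pardo-Guerra, A.~Thapa, and J.~Washburn, ``The cactus criterion: When nonlinear Hodge theory reduces to linear on graphs,'' 2026, arXiv:2604.17775.
\end{thebibliography}
\end{document}
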